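# A SHORT PROOF OF THE CONCENTRATION INEQUALITY FOR WHITENING LONG RANGE DEPENDENT STATIONARY PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X=C_N^{1/2}ZR_T^{1/2}$ be an $N\times T$ data matrix, where the rows of $Z$ are independent Gaussian or spherical vectors and $R_T$ is the Toeplitz covariance matrix of a long range dependent process. Let $\hat R_T$ be obtained by averaging $N^{-1}X^*X$ along its diagonals, and let $\xi_N=N^{-1}\operatorname{tr}C_N$. Tian and Yao proved a concentration inequality for $\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\|$, which justifies whitening the data with $\hat R_T$. We give a short elementary proof of it. One summation by parts replaces their analysis of a two-dimensional kernel, and Jensen's inequality replaces their discretization. The resulting bound holds for all $N\ge1$ and $T\ge2$, and its prefactor is $2T$.

## 1. INTRODUCTION

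Large dimensional data are often correlated in time, and this correlation can hide the structure that one wants to detect between the coordinates. A standard description of such data is the separable model

$$X=C_N^{1/2}ZR_T^{1/2},\tag{1}$$

where $Z$ is an $N\times T$ white noise matrix, $C_N$ is the covariance of interest, and $R_T$ is an unknown Toeplitz matrix. In array processing, for instance, signals appear as spiked eigenvalues of $C_N$. To recover them, one may first estimate $R_T$ and then whiten $X$ with the estimate.

Consider the estimator $\hat R_T$ obtained by averaging the diagonals of $N^{-1}X^*X$. For complex Gaussian data with $C_N=I$ and absolutely summable autocovariances, Vinogradova, Couillet and Hachem [11] proved that it is consistent in spectral norm. They write the symbol of $\hat R_T$ at a frequency $\theta$ as an average of quadratic forms with a deterministic matrix $Q_T(\theta)$, apply a Chernoff bound, and discretize in $\theta$. Related results for elliptical noise are given in [8].

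Under long range dependence (LRD), the spectral density $f$ of $R_T$ is unbounded and $\|R_T\|\to\infty$. Tian and Yao [9, Theorem 2.1] showed that the relative error

$$\Delta:=R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI,\qquad \xi_N:=N^{-1}\operatorname{tr}C_N,\tag{2}$$

is still small with high probability. Their proof follows the scheme of [11], and its hardest step is the pointwise estimate

$$\operatorname{tr}Q_T^2(\theta)=O\big(f^2(\theta)\log^2T\big).\tag{3}$$

To obtain (3), they determine the order of $\|R_T\|$, express the trace as a double integral against an oscillating kernel, and bound this integral region by region for three ranges of $\theta$ [9, Section 4.1.4]. The revised preprint of that work, later published as [10], states the same theorem and describes the same strategy. We know of no other proof.

**Main contributions.** We prove the theorem of Tian and Yao under their assumptions, with three simplifications.

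First, we derive (3) by one argument valid for all $\theta$. After shifting the frequency $\theta$ to the origin, we dominate $R_T$ by a matrix $V$ that retains only the frequencies near the singularity and is otherwise a multiple of the identity. Let $B$ be the matrix of averaging weights. A summation by parts shows that every entry in row $j$ of $BV$ is at most a constant times $f(\theta)\big(\frac1j+\frac1{T+1-j}\big)$. Then (3) follows by summing the harmonic series.

Second, we never take a supremum over $\theta$. Each eigenvalue of $\Delta$ is an average of the relative errors at individual frequencies, so Jensen's inequality bounds $\mathbb E\operatorname{tr}e^{\tau\Delta}$ directly. No mesh, Lipschitz estimate or bound on $\|R_T\|$ is needed.

Third, we reduce spherical rows to Gaussian rows by Jensen's inequality, where [9] uses moment expansions and Cauchy's integral formula.

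The quadratic form representation is taken from [11]. The normalization by $f(\theta)$ and the statement (3) are due to [9]. The convexity step, Lemma 4.2, is a case of the Berezin–Lieb inequality [2, 6]; see [4] for a version with Parseval frames. Bounding a norm through the expected trace of an exponential is the method of [1]. Lemma 4.1 combines a standard Gaussian computation (compare [5]) with a well-known comparison between spherical and Gaussian vectors. Cutting a spectral integral at $|\theta|/2$ is customary in long memory analysis, see for example [7]. We prove everything we use, apart from textbook facts such as Potter's bound for slowly varying functions.

**Notations.** We write $A^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm i=\sqrt{-1}$. For Hermitian matrices, $W\preceq V$ means that $V-W$ is nonnegative definite. The uniform probability measure on $[-\pi,\pi]$ is denoted by $\mu$.

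**Organization.** Section 2 contains the assumptions and the theorem. Section 3 recalls its consequence for whitening. The whole proof of the theorem is in Section 4.

## 2. THE MODEL AND MAIN RESULTS

**The model and assumptions.** Let $X$ be given by (1), and let $z_1,\dots,z_N$ be the rows of $Z$. The following hypotheses are those of [9, Theorem 2.1].

**A1** The $z_n$ are i.i.d. Their law is either standard Gaussian or uniform on the sphere $\{\|z\|=\sqrt T\}$, in $\mathbb R^T$ or in $\mathbb C^T$.

**A2** For some constants $C,\kappa>0$, we have $\operatorname{tr}C_N^2\le CN$ and $\|C_N\|\le\kappa\log T$.

**A3** $C_N=\operatorname{diag}(c_1,\dots,c_N)$, and all $c_n\ge0$.

**A4** $R_T=(r_{j-l})_{j,l=1}^T$ with $r_k=\int f(\theta)e^{-\mathrm ik\theta}\,d\mu(\theta)$. The function $f$ is positive and integrable on $[-\pi,\pi]$, and it is bounded outside each neighborhood of $0$.

**A5** $\operatorname{ess\,inf}f>0$.

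**A6** $f(\theta)=|\theta|^{-a}L(1/|\theta|)$ for $0<|\theta|\le\pi$, with $a\in(0,1)$ and $L$ slowly varying at infinity.

By A6, $f(\theta)\to\infty$ as $\theta\to0$. Replacing $f$ by $\max(f,\operatorname{ess\,inf}f)$ therefore changes it only on a null set away from the origin. So we may and do assume that $\inf f>0$.

Write $S=N^{-1}X^*X=(s_{jl})_{j,l=1}^T$, and define

$$\hat r_k:=\frac1{T-|k|}\sum_{j-l=k}s_{jl}\quad(|k|<T),\qquad \hat R_T:=(\hat r_{j-l})_{j,l=1}^T .$$

Under A1 we have $\mathbb E\,z_n^*z_n=I$, and hence $\mathbb ES=\mathbb E\hat R_T=\xi_NR_T$.

**Main results.**

**Theorem 2.1.** *Assume A1–A6. There is a constant $K\ge1$, depending only on $f$, such that for all $N\ge1$, $T\ge2$ and $0<x\le C/\kappa$,*

$$\mathbb P\Big(\big\|R_T^{-1/2}\hat R_TR_T^{-1/2}-\xi_NI\big\|>x\Big)\le 2T\exp\Big(-\frac{Nx^2}{KC\log^2T}\Big).\tag{4}$$

**Remark 2.1.** In [9, Theorem 2.1], the inequality is stated with a prefactor $2T^\beta$ for some integer $\beta$, for fixed $x\in(0,C/(K\kappa))$ and large $N,T$. It is also stated there for $x\to0$, provided that $x\gtrsim T^{-\gamma}$ and $\beta>2+a+\gamma$. Both statements follow from (4), which allows every $\beta\ge1$ and imposes no lower bound on $x$.

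The almost sure rate found in [9] is an immediate consequence.

**Corollary 2.2.** *Assume A1–A6, and let $N=N(T)$ satisfy $N/\log^3T\to\infty$. Then $\|\Delta\|=O(N^{-1/2}\log^{3/2}T)$ almost surely as $T\to\infty$.*

Indeed, for $x=(3KC\log^3T/N)^{1/2}$ the right side of (4) is $2T^{-2}$, and the Borel–Cantelli lemma applies.

## 3. APPLICATION TO WHITENING

As in [9], compare the whitened sample covariance matrix with the one formed from data without time correlation:

$$\hat S:=\frac1TX\hat R_T^{-1}X^*,\qquad S^w:=\frac1TC_N^{1/2}ZZ^*C_N^{1/2}.$$

If $\|\Delta\|\le x<\xi_N$, then $\hat R_T$ is invertible and $\hat S=T^{-1}C_N^{1/2}Z(\xi_NI+\Delta)^{-1}Z^*C_N^{1/2}$. Consequently

$$\frac{S^w}{\xi_N+x}\preceq\hat S\preceq\frac{S^w}{\xi_N-x}.$$

In the setting of Corollary 2.2, suppose that $\xi_N$ stays away from $0$ and that $\|S^w\|$ is almost surely bounded. Then $\|\hat S-\xi_N^{-1}S^w\|\to0$ almost surely. This is the convergence on which the signal detection procedure of [9, Section 3] rests.

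## 4. PROOF OF THE MAIN RESULT

### 4.1. Preliminaries

Fix $N\ge1$ and $T\ge2$, and drop the subscript $T$. Define

$$d(\theta):=(e^{-\mathrm i\theta},\dots,e^{-\mathrm iT\theta})^{\top},\qquad D(\theta):=\operatorname{diag}d(\theta),\qquad B:=\Big(\frac1{T-|j-l|}\Big)_{j,l=1}^T,$$

$$Q(\theta):=R^{1/2}D(\theta)BD(\theta)^*R^{1/2}.$$

Since $S=N^{-1}\sum_nc_nR^{1/2}z_n^*z_nR^{1/2}$, the symbol of $\hat R$ is

$$\hat\Upsilon(\theta):=\sum_{|k|<T}\hat r_ke^{\mathrm ik\theta}=\sum_{j,l}s_{jl}B_{lj}e^{\mathrm i(j-l)\theta}=\operatorname{tr}\big(SD(\theta)BD(\theta)^*\big)=\frac1N\sum_{n=1}^Nc_n\,z_nQ(\theta)z_n^* .$$

Its relative error at $\theta\neq0$ is the real random variable

$$Y(\theta):=\frac{\hat\Upsilon(\theta)-\mathbb E\hat\Upsilon(\theta)}{f(\theta)}=\sum_{n=1}^N\frac{c_n}{Nf(\theta)}\big(z_nQ(\theta)z_n^*-\operatorname{tr}Q(\theta)\big).\tag{5}$$

The $(j,l)$ entry of $d(\theta)d(\theta)^*$ is $e^{-\mathrm i(j-l)\theta}$. Comparing entries gives

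$$I=\int dd^*\,d\mu,\qquad R=\int f\,dd^*\,d\mu,\qquad \hat R-\xi_NR=\int Yf\,dd^*\,d\mu.\tag{6}$$

In terms of the deterministic vectors $w(\theta):=\sqrt{f(\theta)}\,R^{-1/2}d(\theta)$, the last two identities read

$$\int ww^*\,d\mu=I,\qquad \int Y\,ww^*\,d\mu=\Delta.\tag{7}$$

### 4.2. Relative error bound at one frequency

**Lemma 4.1.** *Let $z$ have one of the laws in A1, and let $H$ be a Hermitian matrix with $\operatorname{tr}H^2\le1/16$. Then*

$$\mathbb E\exp(zHz^*-\operatorname{tr}H)\le\exp(2\operatorname{tr}H^2).$$

*Proof.* If $z$ is real, we replace $H$ by its entrywise real part. This preserves $zHz^*$ and $\operatorname{tr}H$, and it does not increase $\operatorname{tr}H^2$.

Suppose that $z$ is Gaussian. Put $p=2$ in the real case and $p=1$ in the complex case. The eigenvalues $\sigma_j$ of $H$ satisfy $|p\sigma_j|\le1/2$. Diagonalizing $H$ and using $-y-\log(1-y)\le y^2$ for $|y|\le1/2$, we get

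$$\mathbb E\exp(zHz^*-\operatorname{tr}H)=\prod_{j}e^{-\sigma_j}(1-p\sigma_j)^{-1/p}\le\exp(p\operatorname{tr}H^2).$$

Suppose now that $z$ is spherical, and let $H_0=H-T^{-1}(\operatorname{tr}H)I$. Then $zHz^*-\operatorname{tr}H=zH_0z^*$, $\operatorname{tr}H_0=0$ and $\operatorname{tr}H_0^2\le\operatorname{tr}H^2$. A standard Gaussian vector over the same field can be written as $g=\rho z$, with $\rho$ independent of $z$ and $\mathbb E\rho^2=1$. Jensen's inequality in $\rho^2$ and the Gaussian case give

$$\mathbb E\exp(zH_0z^*)\le\mathbb E\exp(\rho^2zH_0z^*)=\mathbb E\exp(gH_0g^*)\le\exp(2\operatorname{tr}H^2).\qquad\square$$

Proposition 4.4 below, which is purely deterministic, provides a constant $K_0\ge1$ such that $\operatorname{tr}Q^2(\theta)\le K_0^2f^2(\theta)\log^2T$. Apply Lemma 4.1 to each of the independent terms in (5), with $H=\tau c_nQ(\theta)/(Nf(\theta))$. By A2 and A3 we have $c_n\le\kappa\log T$ and $\sum_nc_n^2\le CN$. Hence, for every $\theta\ne0$,

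$$\mathbb Ee^{\tau Y(\theta)}\le\exp\Big(\frac{2\tau^2CK_0^2\log^2T}{N}\Big)\qquad\text{whenever }|\tau|\le\frac N{4\kappa K_0\log^2T}.\tag{8}$$

### 4.3. Bound for the spectral norm by convexity

**Lemma 4.2.** *For every real $\tau$, we have $\mathbb E\operatorname{tr}e^{\tau\Delta}\le T\sup_{\theta\ne0}\mathbb Ee^{\tau Y(\theta)}$.*

*Proof.* Fix a realization of $Z$. Let $u_1,\dots,u_T$ be orthonormal eigenvectors of $\Delta$, with eigenvalues $\lambda_1,\dots,\lambda_T$. By (7), $|u_j^*w|^2\,d\mu$ is a probability measure and $\lambda_j=\int Y|u_j^*w|^2\,d\mu$. Jensen's inequality yields

$$\operatorname{tr}e^{\tau\Delta}=\sum_je^{\tau\lambda_j}\le\sum_j\int e^{\tau Y}|u_j^*w|^2\,d\mu=\int e^{\tau Y}\|w\|^2\,d\mu .$$

The weight $\|w\|^2$ is deterministic, and its integral is $T$ by (7). It remains to take expectations. $\square$

*Proof of Theorem 2.1.* Choose $\tau=Nx/(4CK_0^2\log^2T)$. Since $x\le C/\kappa$ and $K_0\ge1$, the bound (8) applies to both $\tau$ and $-\tau$. By Markov's inequality and Lemma 4.2,

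$$\begin{aligned}\mathbb P(\|\Delta\|>x)&\le e^{-\tau x}\,\mathbb E\big(\operatorname{tr}e^{\tau\Delta}+\operatorname{tr}e^{-\tau\Delta}\big)\\&\le2T\exp\Big(-\tau x+\frac{2\tau^2CK_0^2\log^2T}N\Big)=2T\exp\Big(-\frac{Nx^2}{8K_0^2C\log^2T}\Big).\end{aligned}$$

This is (4) with $K=8K_0^2$. $\square$

### 4.4. Estimation of $\operatorname{tr}Q^2(\theta)$

It remains to prove the trace bound used in (8). We need only two properties of $f$.

**Lemma 4.3.** *Under A4–A6, there is a constant $A\ge1$ such that for every $0<|\theta|\le\pi$, with $J:=(-|\theta|/2,|\theta|/2)$,*

$$f(t)\le Af(\theta)\quad\text{for }t\in[-\pi,\pi]\setminus J,\qquad\qquad\int_Jf(t)\,dt\le A|\theta|f(\theta).\tag{9}$$

*Proof.* Potter's bound [3, Theorem 1.5.6(ii)] states the following. If $L$ is slowly varying and bounded away from $0$ and $\infty$ on compact subsets of $[0,\infty)$, then for each $\delta>0$ there is $A_\delta\ge1$ such that

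$$L(y)/L(y')\le A_\delta\max\{(y/y')^\delta,(y'/y)^\delta\}\qquad\text{for all }y,y'>0.$$

By A4 and $\inf f>0$, it applies to our $L$, extended by $1$ on $[0,1/\pi)$. Take $\delta=\frac12\min(a,1-a)$ and $\alpha=a+\delta<1$. Then

$$f(t)\le A_\delta f(\theta)\max\{1,|\theta/t|^{\alpha}\}\qquad(0<|t|\le\pi).$$

The right side is at most $2A_\delta f(\theta)$ outside $J$, and its integral over $|t|<|\theta|$ equals $2A_\delta|\theta|f(\theta)/(1-\alpha)$. Thus (9) holds with $A=2A_\delta/(1-\alpha)$. $\square$

**Proposition 4.4.** *Assume A4–A6, and let $K_0=12A$. For all $T\ge2$ and $0<|\theta|\le\pi$,*

$$\operatorname{tr}Q^2(\theta)\le K_0^2f^2(\theta)\log^2T.$$

*Proof.* Put $M=Af(\theta)$. Using (6) and $D(\theta)^*d(t)=d(t-\theta)$, define

$$W:=D(\theta)^*RD(\theta)=\int f(t)\,d(t-\theta)d(t-\theta)^*\,d\mu(t),$$

$$V:=MI+\int_Jf(t)\,d(t-\theta)d(t-\theta)^*\,d\mu(t).$$

The first inequality in (9) and the first identity in (6) give $0\preceq W\preceq V$. The trace of a product of two nonnegative definite matrices is nonnegative, so

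$$\operatorname{tr}(BVBV)-\operatorname{tr}(BWBW)=\operatorname{tr}\big(B(V-W)B\cdot(V+W)\big)\ge0 .$$

Therefore

$$\operatorname{tr}Q^2(\theta)=\operatorname{tr}(BWBW)\le\operatorname{tr}(BVBV)=\sum_{j,l}(BV)_{jl}(BV)_{lj}.\tag{10}$$

We now bound the entries of $BV$. Let

$$b_j:=B_{j1}+B_{jT}=\frac1{T+1-j}+\frac1j .$$

The entries of row $j$ of $B$ are positive, decrease up to the diagonal, and increase after it. Hence $B_{jl}\le b_j$, and the row, extended by $B_{j0}=B_{j,T+1}=0$, has total variation at most $2b_j$. Summation by parts gives, for every real $u$,

$$\big|(1-e^{-\mathrm iu})\,(Bd(u))_j\big|=\Big|\sum_{l=1}^{T+1}(B_{jl}-B_{j,l-1})e^{-\mathrm ilu}\Big|\le2b_j.\tag{11}$$

For $t\in J$ we have $|\theta|/2\le|t-\theta|\le2\pi-|\theta|/2$, so that

$$|1-e^{-\mathrm i(t-\theta)}|\ge2\sin(|\theta|/4)\ge|\theta|/\pi.$$

By (11), $|(Bd(t-\theta))_j|\le2\pi b_j/|\theta|$ on $J$. The entries of $d$ have modulus one, so the second inequality in (9) yields

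$$|(BV)_{jl}|\le MB_{jl}+\frac{2\pi b_j}{|\theta|}\cdot\frac1{2\pi}\int_Jf(t)\,dt\le2Mb_j .$$

Finally, $\sum_jb_j=2\sum_{j=1}^T1/j\le6\log T$ for $T\ge2$. Substituting in (10), we obtain

$$\operatorname{tr}Q^2(\theta)\le\Big(2M\sum_jb_j\Big)^2\le\big(12Af(\theta)\log T\big)^2.\qquad\square$$
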